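\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fl}{\mathfrak l}
\newcommand{\bx}{\mathbf x}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\ad}{\operatorname{ad}}

\title{Window complexity of Gramian synthesis\\ for analytic control-affine systems}
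\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gramian synthesis of Tamekue and Ching steers a control-affine system with a fixed point of a map built from a trajectory-dependent Gramian, and it can be repeated on consecutive time windows. We ask how many windows are needed before the targets reached in this way fill an open set. We consider real-analytic, strongly accessible systems on $\R^d$ that satisfy the global bounds required by the method. With one input, one window suffices, for all but a discrete set of horizons and for generic initial states. With any number of inputs, $\lfloor d/2\rfloor+2$ windows suffice, and $\lfloor d/3\rfloor+1$ can be necessary. Linear growth occurs from every initial state for certain completely controllable systems with two inputs, and for certain strongly accessible systems with eight inputs and a constant input matrix. On these two families, the synthesis map has no fixed point with invertible Gramian. Finally, for a given system, initial state and horizon, an arbitrarily small analytic change of coordinates reduces the number of windows to one. The results concern the existence of fixed points, not the convergence of the Picard iteration.
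\end{abstract}

\noindent\textbf{Keywords.} Control-affine systems; nonlinear Gramians; fixed-point synthesis; strong accessibility; underactuation; graded Lie algebras.

\smallskip
\noindent\textbf{MSC codes.} 93B05, 93B27, 93B50, 93C10, 17B70.

\section{Introduction}\label{s:intro}
We consider the steering problem for the system
\begin{equation}\tag{$\Sigma$}\label{eq:sys}
\dot x(t)=N_t(x(t))+B(t,x(t))\,u(t),\qquad x(t_0)=x^0,\quad t\in[t_0,T],
\end{equation}
with state $x(t)\in\R^d$, input $u(t)\in\R^k$, drift $N_t$ and input matrix $B$. For a linear system, every reachable target is reached by a control computed from the controllability Gramian. Tamekue and Ching~\cite{TC} extended this formula to~\eqref{eq:sys}. They transport $B$ by the flow of the drift, form a Gramian along the controlled trajectory, and look for a fixed point of the resulting synthesis map. We call these fixed points \emph{Gramian controls}.

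The results of~\cite{TC} give sufficient conditions for a Gramian control to exist. The synthesis map must preserve a class of controls with coercive Gramian, and one of its iterates must be a contraction. The first condition is verified there for fully actuated systems, and near a small reference control with invertible Gramian. For completely controllable systems, \cite[Section~5]{TC} proposes to concatenate fixed points on short windows, and leaves the underactuated case to future work. The method is implemented in~\cite{YTCC}. The sequel~\cite{TYC} introduces a different, minimum-energy map, which we do not study. It verifies coercivity for the unicycle and for a class of planar single-input systems, and lists high-dimensional underactuated systems as an open challenge. Classical results describe what \emph{arbitrary} controls can do. For analytic systems, a Lie rank condition characterizes strong accessibility~\cite{SJ,Krener} and provides controls along which the linearization is controllable~\cite{Sontag}. Such controls underlie the return method~\cite{Coron} and continuation methods~\cite{Chitour}. These results do not decide what Gramian controls can do, since those form a very thin family.

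We therefore ask: \emph{how many windows does Gramian synthesis need in order to reach an open set of targets?} The Gramian controls on one window depend on $d$ parameters, so a count of parameters suggests that one window is enough, as in the linear case. We show that this count is generically right for one input, and that for two inputs it can be wrong by a factor proportional to $d$. To our knowledge, the question has not been considered before.

Under Assumption~\ref{ass} and strong accessibility, we prove the following.
\textit{(i) One input:} for all but a discrete set of horizons and for generic $x^0$, fixed points with invertible Gramian reach an open set in one window (Theorem~\ref{thm:single}). No smallness or linear controllability is assumed.
\textit{(ii) The worst case is linear in $d$:} the largest number of windows needed in dimension $d$ lies between $\lfloor d/3\rfloor+1$ and $\lfloor d/2\rfloor+2$ (Theorem~\ref{thm:bounds}).
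\textit{(iii) Few inputs and every initial state:} linear growth occurs with two inputs and a linear drift, with three inputs and no drift, and with eight inputs and constant $B$ (Theorem~\ref{thm:few}). The first two families are completely controllable on every window. Yet none of the three has a fixed point with invertible Gramian, so the windowed procedure proposed in~\cite{TC} cannot be certified on them.
\textit{(iv) The obstruction depends on the coordinates:} for given $x^0$ and $[t_0,T]$, a generic small change of coordinates from a suitable finite-dimensional family makes one window sufficient (Theorem~\ref{thm:coord}).

Section~\ref{s:prereq} parametrizes the Gramian controls and defines the window number. Sections~\ref{s:single} and~\ref{s:multi} treat one input and several inputs, respectively. Section~\ref{s:concl} lists what remains open, and the longer proofs are in Appendix~\ref{app}.

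\begin{notation}
We write $|x|$ and $x\cdot y$ for the Euclidean norm and scalar product, and $M^\top$, $M^\dagger$, $\Ran M$ for the transpose, the Moore--Penrose pseudoinverse and the range of a matrix. Analytic means real-analytic. A property holds \emph{generically} on a Euclidean space if it holds outside the zero set of a nonzero analytic function. It then holds on an open dense set of full measure.
\end{notation}

\begin{assumption}\label{ass}
All time intervals lie in a bounded open interval $I$. The maps $(t,x)\mapsto N_t(x)$ and $(t,x)\mapsto B(t,x)$ are analytic on $I\times\R^d$, and $N_t(0)$, $DN_t$, $D^2N_t$, $B$ and $D_xB$ are bounded there.
\end{assumption}

The bounds are those used in~\cite{TC}, while analyticity is an additional hypothesis. Assumption~\ref{ass} is in force throughout, and all our examples satisfy it.

\section{Prerequisites and multiplier representation}\label{s:prereq}
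Let $\Omega\subset I\times\R^d$ be the set of points at which the Lie algebra generated by $\partial_t+N_t$ and the columns of $B$ has rank $d+1$. We use three standard facts about analytic systems~\cite{Nagano,SJ,AS}.
\begin{itemize}
\item[(F1)] If $(t,x(t))\in\Omega$ at one time along a trajectory, then this holds at all times.
\item[(F2)] The set of states reachable at time $T>t_0$ has nonempty interior if and only if $(t_0,x^0)\in\Omega$. The system is then called \emph{strongly accessible} from $(t_0,x^0)$.
\item[(F3)] If $\partial_t+N_t$ and the columns of $B$ are tangent to a submanifold that meets $\Omega$, then this submanifold has dimension $d+1$.
\end{itemize}

Let $\Phi_{s,t}$ be the flow of the drift from time $s$ to time $t$. Given an \emph{anchor} $\tau\in I$, put $z=\Phi_{t,\tau}(x)$. By~\cite[Theorem~3.2]{TC}, system~\eqref{eq:sys} becomes
\begin{equation}\label{eq:flow}
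\dot z=X(t,z)\,u,\qquad X(t,z):=D\Phi_{t,\tau}(x)\,B(t,x).
\end{equation}
The matrix $X$ is analytic and bounded on $I\times\R^d$. The change of variables sends $\partial_t+N_t$ to $\partial_t$ and $B$ to $X$, and we use (F1)--(F3) in both sets of variables.

Fix $i\in\{1,2\}$. On a window $[t',t'']$ with a given initial state, the forward synthesis ($i=1$) uses $\tau=t'$ and the backward synthesis ($i=2$) uses $\tau=t''$. For a bounded control $u$ with trajectory $z_u$, and a displacement $y\in\R^d$, the objects of~\cite{TC} are
\[
L_uv=\int_{t'}^{t''}X(t,z_u(t))\,v(t)\,dt,\qquad \cN(u)=L_uL_u^*,\qquad \cS(u)=L_u^*\,\cN(u)^\dagger y .
\]
To steer the system to a target, one takes for $y$ the required value of $z(t'')-z(t')$.

\begin{definition}
A \emph{Gramian control} on a window is a fixed point of $\cS$ for some $y$. It is \emph{coercive} if $\cN(u)$ is invertible. We denote by $\cR_i^n(T,x^0)$ the set of states reached at time $T$ by concatenating Gramian controls along any partition of $[t_0,T]$ into at most $n$ windows. The \emph{window number} $n_i^*(T,x^0)$ is the least $n$ for which $\cR_i^n(T,x^0)$ has nonempty interior.
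\end{definition}

The coercive fixed points are those that lie in one of the feasible coercivity classes of~\cite{TC}. Our lower bounds apply to all Gramian controls, coercive or not.

\begin{lemma}\label{lem:mult}
Fix a window $[t',t'']$ and an initial state. For $\lambda\in\R^d$, let $z_\lambda$ solve
\begin{equation}\label{eq:closed}
\dot z=X(t,z)X(t,z)^\top\lambda .
\end{equation}
The Gramian controls are exactly the controls $u_\lambda(t)=X(t,z_\lambda(t))^\top\lambda$. The map $E(\lambda):=z_\lambda(t'')$ is analytic, jointly with the initial state, and
\begin{equation}\label{eq:DE}
DE(\lambda)=\int_{t'}^{t''}R_\lambda(t'',t)\,X(t,z_\lambda(t))X(t,z_\lambda(t))^\top dt,
\end{equation}
where $R_\lambda$ is the transition matrix of the linearization of~\eqref{eq:closed}. If $DE(\lambda)$ is invertible, then $u_\lambda$ is coercive.
\end{lemma}

\begin{proof}
Solutions of~\eqref{eq:closed} exist on $I$ because $X$ is bounded. A fixed point has the form $u=L_u^*\lambda$, so its trajectory solves~\eqref{eq:closed}. Conversely, $u=u_\lambda$ produces the displacement $y=L_uu=\cN(u)\lambda$. Then $\lambda-\cN(u)^\dagger y\in\ker\cN(u)=\ker L_u^*$, which gives $\cS(u)=u$. Formula~\eqref{eq:DE} follows by variation of constants. If $\mu\in\ker\cN(u_\lambda)$, then $z_\lambda$ also solves~\eqref{eq:closed} with multiplier $\lambda+s\mu$ for every $s\in\R$, and hence $DE(\lambda)\mu=0$.
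\end{proof}

The next lemma shows that the obstructions found below are not caused by a lack of invertible Gramians.

\begin{lemma}\label{lem:nonempty}
On every window whose initial time and state lie in $\Omega$, there is a polynomial control $u$ with $\cN(u)$ invertible.
\end{lemma}

\begin{proof}
By (F1) and (F2), the state $z$ can be moved off any proper affine subspace in any positive time. Hence some trajectory passes through $d+1$ affinely independent points. This persists when the control is approximated in $L^1$ by a polynomial $u$. If $\cN(u)\mu=0$, then $\mu^\top X(t,z_u(t))\equiv0$. Thus $\mu\cdot z_u$ is constant, which forces $\mu=0$.
\end{proof}

We also need feedbacks in which $\lambda$ is replaced by a gradient. Let $\cV_m$ be the space of functions $g(z)=\lambda\cdot z+e^{-|z|^2}P(z)$, where $\lambda\in\R^d$ and $P$ is a polynomial of degree at most $m$. Let $E_t(g)$ be the value at time $t$ of the solution of
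\begin{equation}\label{eq:grad}
\dot z=X(t,z)X(t,z)^\top\nabla g(z),\qquad z(t_0)=z^0:=\Phi_{t_0,\tau}(x^0).
\end{equation}
The following lemma is proved in Section~\ref{ss:grad}.

\begin{lemma}\label{lem:grad}
If $(t_0,x^0)\in\Omega$, then, for every anchor $\tau$, there are $m$ and $g\in\cV_m$ such that $DE_T(g):\cV_m\to\R^d$ is onto.
\end{lemma}

By the chain rule, the linearization of~\eqref{eq:flow} along the analytic control $X^\top\nabla g$ is then controllable. The existence of controls with controllable linearization is known~\cite{Sontag}. The lemma adds that one of them has the form~\eqref{eq:grad}.

\section{Control-affine dynamics with a single input}\label{s:single}
For one input, strong accessibility plays the role that the Kalman condition plays for linear systems.

\begin{theorem}\label{thm:single}
Let $k=1$ and $\Omega\ne\emptyset$. Fix $i\in\{1,2\}$ and the anchored endpoint $\tau$ of $[t_0,T]$, that is, $t_0$ if $i=1$ and $T$ if $i=2$. There is a set $\mathcal Z\subset I$ without accumulation points in $I$ such that, whenever the other endpoint is not in $\mathcal Z$, the matrix $DE(\lambda)$ is invertible for generic $(x^0,\lambda)\in\R^d\times\R^d$.

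For such a horizon and generic $x^0$, one has $n_i^*(T,x^0)=1$. Moreover, coercive Gramian controls reach a nonempty open set that is dense in $\cR_i^1(T,x^0)$.
\end{theorem}

All sufficiently short windows with anchor $\tau$ are covered. The proof, given in Section~\ref{ss:single}, shows that scalar Gramian controls realize almost every $(d-1)$-jet of the input. They therefore inherit two Wronskian conditions from arbitrary controls, and a Cauchy determinant turns these conditions into the invertibility of~\eqref{eq:DE}.

\begin{example}
For the car $\dot x_1=u$, $\dot x_2=\cos x_1$, $\dot x_3=\sin x_1$, one has $\Omega=I\times\R^3$ and
\[
X(t,z)=\big(1,\,-(\tau-t)\sin z_1,\,(\tau-t)\cos z_1\big)^\top .
\]
The Gramian of the zero control has rank two for every initial state and window. The zero-reference test of~\cite{TC} therefore never applies, whereas Theorem~\ref{thm:single} does.
\end{example}

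\section{Control-affine dynamics with several inputs}\label{s:multi}

\subsection{The worst-case window number}

\begin{theorem}\label{thm:bounds}
Let $i\in\{1,2\}$ and $T>t_0$.
\begin{enumerate}
\item If $(t_0,x^0)\in\Omega$, then $n_i^*(T,x^0)\le\lfloor d/2\rfloor+2$.
\item For every $d$, there is an autonomous driftless system on $\R^d$ with $d-\lfloor d/3\rfloor$ inputs that is completely controllable on every window and satisfies $n_i^*(T,0)\ge\lfloor d/3\rfloor+1$.
\end{enumerate}
\end{theorem}

The first part is proved in Section~\ref{ss:upper}. It follows Krener's dimension-raising argument~\cite{Krener}, refined so that each window gains two dimensions. The Gramian controls it uses need not be coercive, and Theorem~\ref{thm:few} shows that this cannot be avoided.

In the examples below, $\chi(x)=(1+|x|^2)^{-K}$. The integer $K$ is chosen so large that the polynomial vector fields multiplied by $\chi$ become bounded, together with their first two derivatives.

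\begin{proof}[Proof of Theorem~\ref{thm:bounds}, part 2]
For $d\le2$, take $\dot x=u$. Otherwise let $m=\lfloor d/3\rfloor$. Take $d-3m$ free integrators and $m$ blocks, with states $(q^j,\zeta_j)\in\R^2\times\R$ and inputs $u^j\in\R^2$, governed by
\[
\dot q^j=\chi(x)\,\Delta_{j-1}\,u^j,\qquad \dot\zeta_j=3q_1^j\,(q^j\cdot\dot q^j),\qquad\text{where}\quad\Delta_0=1,\quad \Delta_j=\zeta_j-q_1^j|q^j|^2 .
\]
Thus block $j$ is locked as long as $\Delta_{j-1}=0$.

An unlocked block moves along the Martinet-type fields $X_1=\partial_{q_1}+3q_1^2\partial_\zeta$ and $X_2=\partial_{q_2}+3q_1q_2\partial_\zeta$. Since $[X_2,[X_1,X_2]]=3\partial_\zeta$, it is controllable in any time by the Chow--Rashevskii theorem. To steer the whole system, first move blocks $1,\dots,m-1$ in turn to points where $\Delta_j\ne0$. Then move blocks $m,\dots,1$ in turn to their targets.

Now start from $0$ and use Gramian controls. We claim that $\Delta_j=0$ during the first $j$ windows. By induction, block $j$ rests at the origin until window $j$ begins. On that window, Lemma~\ref{lem:mult} gives constants $\alpha\in\R^2$ and $\gamma\in\R$ such that
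\[
\dot q^j=\chi^2\Delta_{j-1}^2\,\big(\alpha+3\gamma\,q_1^j\,q^j\big).
\]
Choose a unit vector $e$ with $\alpha\in\R e$. The component of $q^j$ orthogonal to $e$ solves a homogeneous linear equation with zero initial value. Hence $q^j=s(t)e$ and $\dot\zeta_j=3e_1s^2\dot s$. This gives $\zeta_j=e_1s^3=q_1^j|q^j|^2$ and proves the claim. It follows that $\cR_i^m(T,0)\subset\{\Delta_m=0\}$.
\end{proof}

\subsection{Lower bounds with few inputs, from every initial state}
The preceding example uses many inputs and a special initial state. We now remove both features. The starting point is that the Gramian control of one input may ignore most of the state. This is already visible for the unicycle, whose Gramian angular velocity is constant~\cite{TYC,YTCC}. We combine it with the following algebraic fact, proved in Section~\ref{ss:alg}.

\begin{lemma}\label{lem:alg}
Let $m\ge r\ge3$ and $V=\R^r$. There is an $m$-dimensional graded nilpotent Lie algebra $\fg=\fg_1\oplus\fg_2\oplus\cdots$, generated by $\fg_1=V$, in which the subalgebra $\fg_H$ generated by any hyperplane $H\subset V$ satisfies
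\[
\dim\fg_H\le c_r:=2^{r-1}(2^{r-1}-1).
\]
If $r=3$ and $H=\Span(a,b)$, then $\fg_H$ is spanned by $a$, $b$, $[a,b]$, $[a,[a,b]]$ and $[b,[a,b]]$.
\end{lemma}

The bound does not depend on $m$. This phenomenon was discovered by Golod~\cite{Golod} in connection with problems of Burnside type. The lemma is a much weaker statement than his, and it admits an explicit construction. For $r=3$, the matrices used come from the classical seven-dimensional representation of the exceptional Lie algebra $G_2$, up to normalization.

We regard $\fg\cong\R^m$ as a group under the Baker--Campbell--Hausdorff product, which is polynomial. For $v\in\fg$, let $Z_v$ be the corresponding left-invariant vector field. Consider the following autonomous systems, in which $w\in\fg$.

\smallskip\noindent
\textit{(a) Three inputs and no drift.} Here $r=3$, $x=(q,w)\in\R^2\times\R^m$, and
\[
\dot q=(u_1,u_2),\qquad \dot w=\chi(x)Z_{f(q)}(w)\,u_3,\qquad f(q)=(1,q_1,q_2).
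\]
\textit{(b) Two inputs and a linear drift.} Here $r=5$, $x=(q,w)\in\R^2\times\R^m$, and
\[
\dot q_1=q_2,\quad \dot q_2=u_1,\qquad \dot w=\chi(x)Z_{f(q)}(w)\,u_2,\qquad f(q)=(1,q_1,q_1^2,q_2^2,q_2^3).
\]
\textit{(c) Eight inputs and a constant input matrix.} Here $r=7$, the input is $(u',u_8)\in V\times\R$, and $x=(\nu,s,\eta,\pi,w)\in V\times\R\times V\times V\times\R^m$. Put $\sigma(v)=v/\sqrt{1+|v|^2}$ for scalars and vectors, and $p=\sigma(s)\sigma(\eta)-\pi$. The system is
\[
\dot\nu=u',\quad \dot s=u_8,\quad \dot\eta=\sigma(\nu),\quad \dot\pi=\sigma(s)D\sigma(\eta)\sigma(\nu),\quad \dot w=\chi(w)Z_{\sigma(p)}(w).
\]
These systems exist in every dimension $d\ge5$, $d\ge7$ and $d\ge29$, respectively. The next theorem is proved in Section~\ref{ss:few}.

\begin{theorem}\label{thm:few}
Systems (a), (b) and (c) satisfy $\Omega=I\times\R^d$, and (a) and (b) are completely controllable on every window. Nevertheless, the following hold for $i\in\{1,2\}$, every $x^0$, every $[t_0,T]$ and every $n\ge1$.
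\begin{enumerate}
\item The set $\cR_i^n(T,x^0)$ is contained in a semialgebraic set of dimension at most
\[
6n+1\ \text{ for (a)},\qquad 244n+2\ \text{ for (b)},\qquad 4038n+22\ \text{ for (c)}.
\]
Hence $n_i^*(T,x^0)$ is at least $(d-1)/6$, $(d-2)/244$ and $(d-22)/4038$, respectively.
\item No Gramian control is coercive.
\end{enumerate}
\end{theorem}

For instance, one window of system (a) reaches a set of dimension at most seven, however large $d$ is. By Lemma~\ref{lem:nonempty}, all three systems have nonempty coercivity classes on every window. By part~2, the self-mapping and contraction hypotheses of~\cite[Theorem~3.10]{TC} never hold together on any of these classes, whatever the target.

\begin{remark}
Singular Gramians are not the cause of the lower bound. In (a), choose a basis of $\fg$ that starts with $f(0)$, and replace $w_j$ by $w_j+\tanh^j w_1$ for $2\le j\le m$. The Gramian controls $u_1,u_2$ are still constant on each window. The proof of part~1 then places $\cR_i^n$ in a diffeomorphic image of the same semialgebraic set, so $n_i^*\ge(d-1)/6$ still holds. On the other hand, take $x^0=0$ and let $\lambda$ select the coordinate $w_1$. Then $q\equiv0$, and the remaining coordinates trace a nontrivial arc of the curve $(w_1,\tanh^2w_1,\dots,\tanh^mw_1)$. This arc lies in no affine hyperplane, so $\cN(u_\lambda)$ is invertible. By analyticity, $u_\lambda$ is coercive for generic $(x^0,\lambda)$.
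\end{remark}

\subsection{Recovering one window by a change of coordinates}
Strong accessibility does not depend on the coordinates, but the Gramian $\cN(u)$ does. The next result, proved in Section~\ref{ss:coord}, shows that this dependence accounts for the whole loss.

\begin{theorem}\label{thm:coord}
Let $k\ge1$, $i\in\{1,2\}$, $T>t_0$ and $(t_0,x^0)\in\Omega$. There is an integer $m$, depending on the system and on these data, with the following property. For a generic polynomial map $P:\R^d\to\R^d$ of degree at most $m$ with sufficiently small coefficients,
\[
\psi(x)=x+e^{-|x|^2}P(x)
\]
is an analytic diffeomorphism of $\R^d$, and the system written in the coordinates $\psi(x)$ satisfies Assumption~\ref{ass}. Starting from $\psi(x^0)$, its coercive Gramian controls on the single window $[t_0,T]$ reach a set with nonempty interior.
\end{theorem}

Together with (F2), this characterizes strong accessibility: it holds if and only if one-window Gramian synthesis reaches an open set in some analytic coordinates.

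\section{Conclusion}\label{s:concl}
For analytic strongly accessible systems, the window number is generically one when there is a single input. In the worst case it has order $d$, already for two inputs. Complete controllability therefore does not ensure that windowed Gramian synthesis can be certified, nor that a number of windows independent of $d$ is enough. A small change of coordinates restores an open set of targets, but we have no lower bound on the size of that set.

Several questions remain. We have determined the order of the worst-case window number but not its leading constant, which lies between $1/3$ and $1/2$. The constants in Theorem~\ref{thm:few} have not been optimized. We do not know whether the exceptional horizons and initial states in Theorem~\ref{thm:single} can occur under strong accessibility. We also do not know whether the window number is bounded for autonomous driftless systems with two inputs, or for Hopfield networks.

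\appendix
\section{Proofs of the main results}\label{app}

\subsection{Proof of Lemma~\ref{lem:grad}}\label{ss:grad}
Let $\cV=\bigcup_m\cV_m$. For $g\in\cV$, let $z$ solve~\eqref{eq:grad} and write $X_s=X(s,z(s))$. Let $R$ be the transition matrix of the linearization of~\eqref{eq:grad}. Then
\[
DE_t(g)\varphi=\int_{t_0}^tR(t,s)X_sX_s^\top\nabla\varphi(z(s))\,ds\ \in\ \cK_t(g):=\sum_{t_0\le s\le t}\Ran\big(R(t,s)X_s\big).
\]

\paragraph{Step 1.} \emph{If $z$ is not constant and $t>t_0$, then $DE_t(g)\cV=\cK_t(g)$.}
Let $\mu$ be orthogonal to $DE_t(g)\cV$, and put $v(s)=X_sX_s^\top R(t,s)^\top\mu$. The space $\cV$ is dense in $C^1$ on closed balls, so
\begin{equation}\label{eq:test}
\int_{t_0}^tv(s)\cdot\nabla\varphi(z(s))\,ds=0\qquad\text{for all }\varphi\in C^\infty(\R^d).
\end{equation}
The function $\frac d{ds}g(z(s))=|X_s^\top\nabla g(z(s))|^2$ is analytic and not identically zero. Hence $g(z(s))$ is strictly increasing, and $z$ is injective.

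Near an interior point where $\dot z\neq0$, there is therefore a chart $(s,z')\in\R\times\R^{d-1}$ that meets $z([t_0,t])$ only along the arc $s\mapsto(s,0)$. Write $v=(v_1,v')$ in this chart. Take $\varphi$ supported in the chart and equal to $\alpha(s)+\beta(s)\cdot z'$ near the arc, with $\alpha,\beta$ arbitrary test functions. Then~\eqref{eq:test} reads $\int(v_1\dot\alpha+v'\cdot\beta)\,ds=0$. So $v'=0$ and $v_1$ is a constant $c$ on the arc. By analyticity, $v=c\dot z$ on all of $[t_0,t]$. Taking $\varphi=g$ in~\eqref{eq:test} gives $c=0$. Thus $X_s^\top R(t,s)^\top\mu\equiv0$, which means that $\mu$ is orthogonal to $\cK_t(g)$.

\paragraph{Step 2.} Let $\rho$ be the largest rank of $DE_t(g)|_{\cV_m}$, over all $m$, all $g\in\cV_m$ and all $t\in(t_0,T)$. For some $m$, it is attained on a nonempty open subset of $(t_0,T)\times\cV_m$. The functions $g$ with constant trajectory form the subspace $\{X(\cdot,z^0)^\top\nabla g(z^0)\equiv0\}$. This subspace is proper, since otherwise $I\times\{z^0\}$ would contradict (F3). We remove it from the open set. At the remaining points, Step~1 and the maximality of $\rho$ give $DE_t(g)\cV_m=\cK_t(g)$.

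The map $(t,g)\mapsto(t,E_t(g))$ has constant rank $\rho+1$ there, so its local image is a submanifold. Its tangent spaces contain $\{0\}\times\Ran X_t$ and $(1,\dot z)$, and hence $\partial_t$. By (F1) and (F3), $\rho=d$. Consequently $\cK_T(g)\supset R(T,t)\cK_t(g)=\R^d$. By Step~1, $DE_T(g)$ is onto after increasing $m$ if necessary.\qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{ss:single}
Here $X$ is a vector. Introduce variables $u_0,u_1,\dots$ for the derivatives of the input, and put
\[
\mathsf D=\partial_t+u_0\,X\cdot\nabla_z+\sum_{l\ge0}u_{l+1}\partial_{u_l},\qquad P_j=\mathsf D^jX,\qquad Q_j=(\mathsf D-u_0D_zX)^jX,
\]
where $\mathsf D$ acts componentwise. The vectors $P_j$ and $Q_j$ are analytic functions of $(t,z,u_0,\dots,u_{j-1})$. The $Q_j$ are the Silverman--Meadows vectors~\cite{SM} of the linearization of~\eqref{eq:flow}. Let $u$ be a smooth control and let $R^u$ be the transition matrix of $\dot\xi=u\,D_zX\,\xi$. Along the trajectory,
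\begin{equation}\label{eq:PQ}
\frac{d^j}{dt^j}X=P_j,\qquad \frac{d^j}{dt^j}\big(R^u(s,t)X\big)=R^u(s,t)\,Q_j ,
\end{equation}
where the right-hand sides are evaluated at $u_l=u^{(l)}(t)$.

\paragraph{Step 1.} \emph{Neither $\det(P_0,\dots,P_{d-1})$ nor $\det(Q_0,\dots,Q_{d-1})$ vanishes identically.}
Start from a point of $\Omega$. The proof of Lemma~\ref{lem:nonempty} applies to any anchor. It gives a polynomial control along which the components of $X$ are linearly independent functions of $t$. Lemma~\ref{lem:grad} gives an analytic control with controllable linearization, along which the components of $R^u(s,t)X$ are linearly independent. Linearly independent analytic functions have a Wronskian that is not identically zero. The claim follows from~\eqref{eq:PQ}.

\paragraph{Step 2.} \emph{Both determinants are nonzero at some point of a solution of~\eqref{eq:closed}.}
By analyticity, there is a point $(t_*,z_*,u_0,\dots,u_{d-1})$ at which both are nonzero. At this point, solve the linear system
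\[
\lambda\cdot P_j=u_j,\qquad 0\le j\le d-1 .
\]
Let $z:I\to\R^d$ solve~\eqref{eq:closed} with this $\lambda$ and with $z(t_*)=z_*$. By~\eqref{eq:PQ}, its control $u=\lambda\cdot X$ satisfies
\[
u^{(j)}=\lambda\cdot P_j\big(t,z,u,\dots,u^{(j-1)}\big).
\]
Induction on $j$ gives $u^{(j)}(t_*)=u_j$ for $j\le d-1$, which proves the claim.

\paragraph{Step 3.} Along this solution, put $b(t)=X(t,z(t))$ and $a(t)=R_\lambda(\tau,t)b(t)$. By Step~2, the components of $b$ are linearly independent. The same holds for $a$. Indeed, suppose that $\mu\cdot a\equiv0$, and put $\mu(t)=R_\lambda(\tau,t)^\top\mu$. Then $\mu(t)\cdot b(t)\equiv0$, and so
\[
\dot\mu(t)=-\big(u\,D_zX+b\,\lambda^\top D_zX\big)^\top\mu(t)=-u\,(D_zX)^\top\mu(t).
\]
Differentiating $\mu(t)\cdot b(t)\equiv0$ repeatedly now gives $\mu(t)\cdot Q_j=0$ for all $j$. Hence $\mu(t_*)=0$ and $\mu=0$.

\paragraph{Step 4.} Put $C(t)=\int_\tau^ta(s)b(s)^\top ds$. We show that $\det C\not\equiv0$. For this purpose we may multiply $a$ and $b$ by constant invertible matrices. Gaussian elimination on their Taylor series at $\tau$ then lets us assume that
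\[
a_j(t)=(t-\tau)^{\alpha_j}\big(1+O(t-\tau)\big),\qquad b_l(t)=(t-\tau)^{\beta_l}\big(1+O(t-\tau)\big),
\]
with $0\le\alpha_1<\dots<\alpha_d$ and $0\le\beta_1<\dots<\beta_d$. It follows that
\[
\det C(t)=(t-\tau)^{d+\sum_j(\alpha_j+\beta_j)}\left(\det\Big[\frac1{\alpha_j+\beta_l+1}\Big]_{j,l}+O(t-\tau)\right).
\]
The Cauchy determinant on the right is nonzero, because the $\alpha_j$ are distinct and the $\beta_l$ are distinct.

Let $\mathcal Z$ be the zero set of the analytic function $\det C$ in $I$. If $[t_0,T]$ has endpoints $\tau$ and $t\notin\mathcal Z$, then~\eqref{eq:DE} gives $DE(\lambda)=\pm R_\lambda(T,\tau)C(t)$ along our solution. Thus $\det DE$ is a nonzero analytic function of $(x^0,\lambda)$. For generic $x^0$, it is a nonzero analytic function of $\lambda$, so the regular points of $E$ are dense in $\R^d$. The remaining assertions follow from Lemma~\ref{lem:mult} and the inverse function theorem.\qed

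\subsection{Proof of Theorem~\ref{thm:bounds}, part 1}\label{ss:upper}
For $\bx=(t,x)$, let $\Gamma(\bx,h,\lambda)\in I\times\R^d$ be the final time and state of the Gramian control with multiplier $\lambda$ on $[t,t+h]$, started from $x$. In the original coordinates, this trajectory $\gamma(\theta)=(t+\theta,x(t+\theta))$ solves
\begin{equation}\label{eq:Y}
\dot\gamma=Y_{\ell(\theta)}(\gamma),\qquad Y_\ell:=\partial_t+N_t+BB^\top\ell,\qquad \ell(\theta)=D\Phi_{t+\theta,\tau}(x(t+\theta))^\top\lambda ,
\end{equation}
with $\tau=t$ or $\tau=t+h$. In both cases $\ell(\theta)=\lambda+O(h)$ for $0\le\theta\le h$. The same equation extends $\Gamma$ analytically to small $h\le0$, and
\[
\Gamma(\bx,0,\lambda)=\bx,\qquad \partial_h\Gamma(\bx,0,\lambda)=Y_\lambda(\bx).
\]
Since $\Ran BB^\top=\Ran B$, fact (F3) shows that the fields $Y_\ell$, $\ell\in\R^d$, cannot all be tangent to a submanifold of dimension at most $d$ that meets $\Omega$.

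\begin{lemma}\label{lem:two}
Let $S\subset\Omega\cap\{t<T\}$ be an analytic submanifold of dimension $s\le d$. The restriction of $\Gamma$ to $\{\bx\in S,\ 0<h<T-t,\ \lambda\in\R^d\}$ has rank at least $\min(s+2,d+1)$ at some point.
\end{lemma}

\begin{proof}
Choose $\bx_*\in S$ and $\lambda_*$ such that $Y_{\lambda_*}(\bx_*)$ is not tangent to $S$. The rank of $\Gamma|_{\bx\in S}$ at $(\bx_*,0,\lambda_*)$ is $s+1$, and so it is at least $s+1$ nearby. This settles the case $s=d$.

Let $s<d$, and suppose that the rank never exceeds $s+1$ for $h>0$. By analyticity, it equals $s+1$ in a full neighborhood of $(\bx_*,0,\lambda_*)$. A smaller neighborhood is then mapped onto an analytic submanifold $S'$ of dimension $s+1\le d$, which contains $S$ near $\bx_*$. Choose analytic coordinates $(\omega,\xi,\phi)\in\R^s\times\R\times\R^{d-s}$ around $\bx_*$ in which
\[
S'=\{\phi=0\},\qquad S=\{\xi=0,\ \phi=0\}.
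\]
The vector $Y_{\lambda_*}(\bx_*)$ is tangent to $S'$ but not to $S$, so $Y_{\lambda_*}\xi(\bx_*)\neq0$.

The fields $Y_\ell$ are not all tangent to $S'$. Let $j\ge0$ be the least order in $\xi$ of the analytic functions $Y_\ell\phi|_{S'}$. Then
\[
Y_\ell\phi=\xi^j\,c(\omega,\ell)+O\big(|\xi|^{j+1}+|\phi|\big),
\]
where $c$ is analytic, affine in $\ell$, and not identically zero. Follow~\eqref{eq:Y} from $\bx=(\omega,0,0)$, with $(\bx,\lambda)$ near $(\bx_*,\lambda_*)$ and $h>0$ small. We have $\xi(\gamma(\theta))=\theta\,Y_\lambda\xi(\bx)+O(h^2)$, and Gronwall's lemma gives $\phi(\gamma(\theta))=O(h^{j+1})$. Substituting these estimates in the expansion and integrating yields
\[
\phi\big(\Gamma(\bx,h,\lambda)\big)=\frac{h^{j+1}}{j+1}\big(Y_\lambda\xi(\bx)\big)^jc(\omega,\lambda)+O(h^{j+2}).
\]
The left-hand side vanishes, because $\Gamma(\bx,h,\lambda)\in S'$. Hence $c$ vanishes on an open set, which is a contradiction.
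\end{proof}

Start with $S=\{(t_0,x^0)\}$. By Lemma~\ref{lem:two} and (F1), the pairs $(t,x)$ with $t<T$ that are reached with $n$ windows contain an analytic submanifold of $\Omega$ of dimension $\min(2n,d+1)$, for each $n\le\lfloor d/2\rfloor+1$. For $n=\lfloor d/2\rfloor+1$, this submanifold is open. Choose a nonempty time slice of it, and use $\lambda=0$ on one further window ending at $T$. The flow of the drift maps the slice onto an open set.\qed

\subsection{Proof of Lemma~\ref{lem:alg}}\label{ss:alg}
Let $\mathcal A=\bigoplus_{j=0}^{r-1}\Lambda^jV$, and identify $\Lambda^rV$ with $\Lambda^0V=\R$ through the determinant. For $v\in V$, define $M_v:\mathcal A\to\mathcal A$ by $M_v\omega=v\wedge\omega$.

\paragraph{Step 1: products along a hyperplane.} Let $v_1,\dots,v_l\in H$ and $\omega\in\Lambda^{r-j}V$, where $1\le j\le r$. Since $\Lambda^rH=0$,
\[
M_{v_l}\cdots M_{v_1}\omega=
\begin{cases}
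v_l\wedge\dots\wedge v_1\wedge\omega,& l\le j,\\
\det(v_j\wedge\dots\wedge v_1\wedge\omega)\;v_l\wedge\dots\wedge v_{j+1},& l>j .
\end{cases}
\]
So the product depends linearly on the image of $v_l\otimes\dots\otimes v_1$ in $\bigoplus_{j=1}^l\Lambda^{l-j}H\otimes\Lambda^jH$. Let $d_l$ be the dimension of the span of these products of length $l$. Then
\begin{equation}\label{eq:count}
\sum_{l\ge1}d_l\le\Big(\sum_{j\ge0}\dim\Lambda^jH\Big)\Big(\sum_{j\ge1}\dim\Lambda^jH\Big)=c_r .
\end{equation}
In particular, every $M_v$ is nilpotent.

\paragraph{Step 2: the Lie algebra.} Put $\fl_1=\{M_v:v\in V\}\cong V$ and $\fl_{j+1}=[\fl_1,\fl_j]$. Suppose that some $\fl_j$ vanishes. The $M_v$ then generate a nilpotent Lie algebra. By Lie's theorem, they are simultaneously triangular over $\mathbb C$, and their diagonals vanish by Step~1. Every product of them is therefore nilpotent. This is false, because $M_{e_r}\cdots M_{e_1}1=\pm1$ for the standard basis of $V$.

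The formal direct sum $\bigoplus_{j\ge1}\fl_j$ is thus an infinite-dimensional graded Lie algebra generated by $V$. Let $\fg$ be its quotient by all layers of degree greater than $J$ and by a subspace of $\fl_J$, chosen so that $\dim\fg=m$. Brackets of length $l$ are linear combinations of products of length $l$, so~\eqref{eq:count} gives $\dim\fg_H\le c_r$.

\paragraph{Step 3: the case $r=3$.} The operator $M_a^2$ vanishes on $\Lambda^0V\oplus\Lambda^1V$ and maps $\Lambda^2V$ into $\R a$. Since $a\wedge b\wedge a=0$, this gives
\[
M_a^3=M_aM_bM_a^2=M_a^2M_bM_a=0 .
\]
Hence $\ad_a^3b=0$ for all $a,b\in V$. Let $H=\Span(a,b)$ and $c=[a,b]$. For every nonzero $v\in H$, we can write $c=[v,v']$ with $v'\in H$, so $\ad_v^2c=0$. Polarization gives $\ad_a\ad_bc+\ad_b\ad_ac=0$. The difference of these two terms is $[c,c]=0$. Therefore all brackets of length four in $a$ and $b$ vanish.\qed

\subsection{Proof of Theorem~\ref{thm:few}}\label{ss:few}
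In each system, $\dot w$ is a scalar multiple of $Z_{v(t)}(w)$, where $v=f(q)$ in (a) and (b), and $v=\sigma(p)$ in (c).

\paragraph{Step 1.} \emph{Under a Gramian control on one window, $v(t)$ stays in a hyperplane $H\subset V$.}

In (a), Lemma~\ref{lem:mult} shows that $u_1$ and $u_2$ are constant. So $q$ moves along a line, and the claim follows.

In (b), $\Phi_{t,\tau}(q,w)=(q_1+(\tau-t)q_2,\,q_2,\,w)$, and hence $u_1=(\tau-t)\lambda_1+\lambda_2$. Thus $q_1$ is a polynomial of degree at most three in $t$. If the degree is at most two, then $u_1$ and $q_2^2-2u_1q_1$ are constant. Otherwise, after a shift of time, $q_1=\alpha t^3+\beta t+\gamma$ and $q_2=3\alpha t^2+\beta$, so that
\[
27\alpha\,(q_1-\gamma)^2=(q_2-\beta)(q_2+2\beta)^2=q_2^3+3\beta q_2^2-4\beta^3 .
\]
In both cases, the components of $f(q)$ satisfy a nontrivial linear relation with constant coefficients.

In (c), one computes $\dot p=\sigma'(s)\sigma(\eta)u_8$, so the drift preserves $\nu$, $s$ and $p$. With $h=\tau-t$, the map $\Phi_{t,\tau}$ sends $\eta$ to $\eta+h\sigma(\nu)$ and $\pi$ to $\sigma(s)\sigma(\eta+h\sigma(\nu))-p$. Its $w$-component depends only on $(h,p,w)$, and hence not on $\nu$. Therefore
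\[
u'=\lambda_\nu+h\,D\sigma(\nu)\big[\lambda_\eta+\sigma(s)\,D\sigma\big(\eta+h\sigma(\nu)\big)\lambda_\pi\big],
\]
where $\lambda_\nu,\lambda_\eta,\lambda_\pi\in V$ are components of $\lambda$. Choose a hyperplane $H\subset\R^7$ that contains these three vectors and the values of $\nu,\eta,\pi$ at the start of the window. Since $D\sigma(a)b\in\Span(a,b)$, the closed-loop vector field is tangent to the subspace $\{\nu,\eta,\pi\in H\}$. The trajectory stays in this subspace, and so $\sigma(p)\in H$.

\paragraph{Step 2: the Gramian is singular.} We show that the $\fg_1$-component of every column of $X$ lies in $H$ along the window. A nonzero covector on $\fg_1$ that annihilates $H$ then belongs to $\ker\cN(u)$. In (a) and (b), these components are $0$ and $\chi f(q)$. In (c), $\Phi_{t,\tau}$ adds to the $\fg_1$-component of $w$ a term $\kappa(h,p,w)\sigma(p)$ with $\kappa$ scalar. The $\nu$-derivatives of this term vanish, and its $s$-derivative lies in $\Span(p,\eta)\subset H$. This proves part~2.

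\paragraph{Step 3: counting dimensions.} By Step~1, each window multiplies $w$ on the right by an element of $\mathcal U=\bigcup_H\fg_H$. The hyperplanes form a family of dimension $r-1$, so $\mathcal U$ is semialgebraic of dimension at most $c_r+r-1$. The group product is polynomial, and polynomial maps do not increase the dimension of semialgebraic sets~\cite{BCR}. Hence
\[
\cR_i^n(T,x^0)\subset\R^{d-m}\times w(t_0)\,\mathcal U^n,
\]
and the set on the right has dimension at most $d-m+n(c_r+r-1)$. With $c_5=240$ and $c_7=4032$, this gives the bounds for (b) and (c).

For (a), let $t_0<\dots<t_n=T$ be the partition, and put $a_j=f(q(t_j))$. On window $j$, $v(t)$ lies in $\Span(a_{j-1},a_j)$. By Lemma~\ref{lem:alg}, the factor contributed by this window is a group product
\[
(s_ja_{j-1})\cdot b_j\cdot(s_j'a_j),
\]
where $s_j,s_j'\in\R$ and $b_j$ is a linear combination of the three brackets of $a_{j-1}$ and $a_j$ listed in the lemma. Indeed, it suffices to choose $s_j$ and $s_j'$ to match the $\fg_1$-component. Adjacent multiples of $a_j$ merge. The final state is therefore a polynomial function of the $2n$ coordinates of $q(t_1),\dots,q(t_n)$, the $3n$ coefficients of the $b_j$, and $n+1$ further scalars. This gives the bound $6n+1$ and proves part~1.

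\paragraph{Step 4: complete controllability of (a) and (b).} The values of $f$ span $V$, so they generate $\fg$. By Krener's construction~\cite{Krener}, there are points $q^1,\dots,q^m$ such that the group product $(s_1f(q^1))\cdots(s_mf(q^m))$ has a regular point as a function of $s\in\R^m$. Append the same points in reverse order. This gives a product $\Pi:\R^{2m}\to\fg$ of the same form with a regular point $s^*$ at which $\Pi(s^*)=0$.

Fix a window and interior times $\theta_1<\dots<\theta_{2m}$. By Hermite interpolation, the $q$-subsystem has a polynomial trajectory with any prescribed endpoints and with $q(\theta_l)=q^l$. We fix this trajectory. Since $\chi>0$, we may regard $\tilde u=\chi u_k$ as the remaining input. Let $\tilde u=s_l/\varepsilon$ on $[\theta_l,\theta_l+\varepsilon]$ and $\tilde u=0$ elsewhere, and let $\Pi_\varepsilon(s)$ be the final value of $w$ starting from $0$. Rescaling time on these intervals shows that $\Pi_\varepsilon\to\Pi$ in $C^1$ near $s^*$. For small $\varepsilon$, the image of $\Pi_\varepsilon$ thus contains a neighborhood of $0$.

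Replacing $\tilde u$ by $\varrho\tilde u$ multiplies the $\fg_j$-component of the final value by $\varrho^j$. Hence every point of $\fg$ is reached from $0$. By left invariance, it is reached from every initial value of $w$. This proves complete controllability, and (F2) gives $\Omega=I\times\R^d$.

\paragraph{Step 5: strong accessibility of (c).} In the coordinates $(t,\nu,s,\eta,p,w)$, the generators are the fields $\partial_{\nu_l}$ together with
\[
G=\partial_s+\sigma'(s)\,\sigma(\eta)\cdot\partial_p,\qquad F=\partial_t+\sigma(\nu)\cdot\partial_\eta+\chi(w)Z_{\sigma(p)} .
\]
The module over analytic functions spanned by their Lie algebra is closed under brackets, and it has the same pointwise rank as that Lie algebra. Since $D\sigma$ is invertible everywhere, the brackets $[\partial_{\nu_l},F]$ show that the module contains every $\partial_{\eta_l}$. The brackets $[\partial_{\eta_l},G]$ then give every $\partial_{p_l}$, and the brackets $[\partial_{p_l},F]$ give $Z_v$ for every $v\in V$. These generate $Z_v$ for every $v\in\fg$. Finally, $G$ and $F$ give $\partial_s$ and $\partial_t$. The rank is therefore $d+1$ everywhere.\qed

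\subsection{Proof of Theorem~\ref{thm:coord}}\label{ss:coord}
For small $P$, we have $\sup\|D\psi-\mathrm{Id}\|\le1/2$, so $\psi$ is an analytic diffeomorphism. Its derivatives of order at least two decay faster than any power of $|x|$, while $N_t$ grows at most linearly. The new drift $(D\psi\,N_t)\circ\psi^{-1}$ and the new input matrix $(D\psi\,B)\circ\psi^{-1}$ therefore satisfy Assumption~\ref{ass}.

The flow of the new drift is $\psi\circ\Phi_{s,t}\circ\psi^{-1}$. So~\eqref{eq:flow} holds for the new system with state $\psi(z)$ and matrix $D\psi(z)X(t,z)$. Its Gramian controls are $X^\top\nabla(\lambda\cdot\psi)(z)$, and its map $E$ is $\lambda\mapsto\psi\big(E_T(\lambda\cdot\psi)\big)$. Take $m$ from Lemma~\ref{lem:grad}, and consider the analytic function
\[
J(\psi,\lambda)=\det\partial_\lambda\big[E_T(\lambda\cdot\psi)\big],\qquad(\psi,\lambda)\in\cV_m^{\,d}\times\R^d .
\]

The regular points of $E_T$ form a nonempty open subset of $\cV_m$. At one of them, $DE_T(g)g\neq0$. Otherwise $DE_T(g)g$ would vanish identically by analyticity. Then $E_T$ would be constant on each line through the origin, and hence constant. Put $g_1=g$, and choose $g_2,\dots,g_d\in\cV_m$ so that the vectors $DE_T(g)g_l$ form a basis of $\R^d$. Then $J\big((g_1,\dots,g_d),e_1\big)\neq0$.

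After a small perturbation, we may assume that $(g_1,\dots,g_d)=A\psi_*$, where $A$ is an invertible matrix and $\psi_*(x)=x+e^{-|x|^2}P_*(x)$. Since $J(A\psi_*,e_1)=J(\psi_*,A^\top e_1)\det A$, the analytic function
\[
P\longmapsto J\big(x+e^{-|x|^2}P(x),\,A^\top e_1\big)
\]
is not identically zero. For every small $P$ outside its zero set, the new system has an invertible $DE(\lambda)$ at $\lambda=A^\top e_1$. Lemma~\ref{lem:mult} and the inverse function theorem complete the proof.\qed

\end{document}
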